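# Equilibrium selection under generalized reinforcement learning when effort is divisible

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-action stag hunt, generalized reinforcement (GR) learning globally selects stag only if stag is not too risky. We let agents divide their effort between stag and hare on a grid of $n$ equally spaced levels. If the aspiration level lies strictly between the two pure equilibrium payoffs, then from every interior initial state the long run average share of effort spent on hare is $O(1/n)$, however risky stag is. More generally, in any continuous symmetric game on an interval with payoffs Lipschitz in own effort, and for any aspiration level below the highest payoff, efforts that always miss that level by a fixed margin lose their long run average weight as $n\to\infty$. High aspirations and a fine grid therefore approximately select the maximax effort whenever it is unique. These results hold when probability taken from a punished action is shared among the other actions either equally or proportionally.

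*JEL classification:* C72, C73

*Keywords:* Generalized reinforcement dynamic, Stag hunt game, Minimum effort game, Equilibrium selection

## 1. Introduction

This paper asks what the generalized reinforcement (GR) learning of Lahkar and Seymour (2014) selects when a hunter can split the day between stag and hare. The rule belongs to the tradition of Bush and Mosteller (1955), Cross (1973) and Börgers and Sarin (1997). A payoff above the aspiration level raises the probability of the action just used, and a payoff below it lowers that probability.

Lahkar (2017) shows that the resulting dynamic can converge globally to the efficient equilibrium of the stag hunt. His result requires that hare miss the aspiration level, and that the gain from a successful stag hunt exceed the loss from a failed one. Together these conditions make stag risk dominant. He also stresses that payoffs in this model are quantities such as food, rather than von Neumann–Morgenstern utilities. Our question comes from that remark. For an expected payoff maximizer, splitting the day is equivalent to randomizing and adds nothing to the game. For a GR learner, each split is a separate action with its own reinforcement.

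We obtain two results. Both concern long run time averages along interior solutions, with $n$ equally spaced effort levels, under either of two rules for reallocating probability after a loss. Proposition 3.1 removes the condition on risk. If the aspiration level lies strictly between the hare and stag equilibrium payoffs, the share of effort spent on hare is $O(1/n)$. This order cannot be improved in general.

Proposition 3.2 applies to every continuous symmetric game on an interval that is Lipschitz in own effort, with any number of players. Provided some outcome exceeds the aspiration level, efforts that always miss it by a fixed margin become negligible as $n\to\infty$. With high aspirations, the population therefore concentrates near the *maximax* effort, the one with the best possible outcome, if that effort is unique. In the minimum effort game this gives approximate efficiency for every group size and every effort cost below the benefit.

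The intuition is that negative reinforcement is weak when probability is spread over many similar actions, while positive reinforcement is not. However, positive reinforcement can concentrate probability on a few actions and so restore the force of losses. The main work is to bound the long run effect of such concentration without assuming that the dynamic converges.

Section 2 describes the model, and Section 3 proves the selection results. Section 4 relates them to earlier work.

## 2. The model

A continuum of agents is randomly matched in groups of $k\ge2$. An agent who chooses effort $s\in[0,1]$ against efforts $z\in[0,1]^{k-1}$ receives $u(s,z)\in[-1,1]$, measured from a common aspiration level of zero. We assume that $u$ is continuous, is symmetric in the components of $z$, and for some $\Lambda\ge1$ satisfies

$$|u(s,z)-u(s',z)|\le\Lambda|s-s'|. \tag{1}$$

The available efforts are $s_i=(i-1)/(n-1)$, $i=1,\dots,n$. For a mixed strategy $x$, we write $x(B)$ for the probability of efforts in $B\subseteq[0,1]$.

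Let $u^+=\max\{u,0\}$ and $u^-=\min\{u,0\}$. An agent who plays $i$ and receives $u$ in a match of duration $\tau$ revises $x$ to $x+\tau f$, where

$$f_i=u^+(1-x_i)+u^-x_i,\qquad f_j=-u^+x_j-u^-x_i\,p_{ij}\quad(j\ne i). \tag{2}$$

Here $p_{ij}$ is the share of the probability taken from $i$ that goes to $j$. We treat the two natural specifications:

- *equal sharing*, $p_{ij}=1/(n-1)$;
- *proportional sharing*, $p_{ij}=x_j/(1-x_i)$.

For $n=2$, both give the rule in Lahkar (2017).

Let $g(s,x)=\mathbb E\,u^+(s,z)$ and $\ell(s,x)=-\mathbb E\,u^-(s,z)$ be the expected gain and loss when the opponents' efforts are drawn independently from $x$. Write $g_i=g(s_i,x)$, $\ell_i=\ell(s_i,x)$ and $\bar g=\sum_i x_ig_i$. The GR dynamic is the expected motion under (2) when all agents use $x$:

$$\dot x_i=x_i(g_i-\bar g)-\ell_ix_i^2+\sum_{j\ne i}p_{ji}\ell_jx_j^2. \tag{3}$$

Since $\dot x_i\ge-2x_i$ and $|\dot x_i|\le2$, a solution that starts in the interior of the simplex stays there and is Lipschitz in time. We consider only such *interior solutions*. For a function $y$ of the state, define

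$$\langle y\rangle=\limsup_{t\to\infty}\frac1t\int_0^ty(x(\sigma))\,d\sigma .$$

Under both sharing rules, (3) can be written as

$$\frac{\dot x_i}{x_i}=g_i-\bar g-\ell_i\varphi(x_i)+M\frac{q_i}{x_i},\qquad M=\sum_j\ell_jx_j\varphi(x_j). \tag{4}$$

Under equal sharing, $\varphi(\xi)=n\xi/(n-1)$ and $q_i=1/n$. Under proportional sharing, $\varphi(\xi)=\xi/(1-\xi)$ and $q_i=x_i$. In both cases $\varphi(\xi)/\xi$ is nondecreasing, is at least 1, and is at most 2 for $\xi\le1/2$.

We will use the following observation twice.

**Lemma 2.1.** *Let $w,y$ be positive Lipschitz functions on $[0,\infty)$, and let $\lambda,\delta>0$. Suppose $\frac d{dt}\log(w/y)\ge\delta y$ at almost every time at which $w\le\lambda y$. Then either $w\ge\lambda y$ for all large $t$, or $y\to0$.*

*Proof.* Once $w/y$ is at least $\lambda$, it cannot fall below $\lambda$. If it stays below $\lambda$ forever, integration gives $\int_0^\infty y<\infty$. As $y$ is Lipschitz, $y\to0$. ∎

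## 3. Equilibrium selection

### 3.1. The stag hunt

Suppose stag pays $u_{11}=a$ against stag and $u_{12}=-b$ against hare, while hare always pays $u_2=-c$. We take $0<a\le1$ and $0<c<b\le1$, so that the aspiration level lies between the two pure equilibrium payoffs. An agent who spends a fraction $s$ of the day on stag, against a partner who spends a fraction $z$, receives

$$u(s,z)=s\,[az-b(1-z)]-c(1-s). \tag{5}$$

The case $n=2$ is the original game. There, if $x$ is the probability of stag, (3) gives $\dot x=(u_{11}+u_{12}-2u_2)/8$ at $x=1/2$, whatever the signs of the payoffs. Hence no aspiration level globally selects stag when hare is strictly risk dominant.

To see why more actions help, take hare and $K$ identical copies of stag, with equal sharing. If the copies start with equal probabilities, their total probability $x$ follows

$$\dot x=(1-x)\Big[\Big(a-\frac b{K^2}\Big)x^2+c(1-x)\Big].$$

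With $K=1$, convergence to stag requires $a\ge b$. With $K$ copies, $a\ge b/K^2$ suffices. Neighboring effort levels in (5) are not identical, but they have a similar effect. Let $h(x)=\sum_i(1-s_i)x_i$ be the share of effort spent on hare.

**Proposition 3.1.** *Consider the game (5).*

1. *There is a constant $C=C(a,b,c)$ such that, under either sharing rule, $\langle h\rangle\le C/n$ for every $n$ and every interior solution.*
2. *Suppose sharing is equal and $b>(1+\sqrt3)a$. There is $C'>0$ such that $\langle h\rangle\ge C'/n$ for all large $n$ and every interior solution.*

*Proof.* For part 1, we first show that a higher effort cannot remain much rarer than a lower one. For $i<j$ and every state,

$$g_i\le\frac{s_i}{s_j}\,g_j,\qquad \ell_i+g_j>0,\qquad \ell_j\le\frac bc\,\ell_i. \tag{6}$$

Indeed, $u(\cdot,z)$ is affine with $u(0,z)=-c$, so $u(s_i,z)<(s_i/s_j)u(s_j,z)$. This gives the first two inequalities. The third holds because $u(\cdot,z)$ is either nondecreasing or takes all its values in $[-b,-c]$.

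Put $\lambda=c/(2b)$. When $x_j\le\lambda x_i$, we have $\ell_j\varphi(x_j)\le\frac12\ell_i\varphi(x_i)$ and $q_j/x_j\ge q_i/x_i$. By (4) and (6),

$$\frac d{dt}\log\frac{x_j}{x_i}\ge\Big(1-\frac{s_i}{s_j}\Big)g_j+\frac12\ell_ix_i\ge\delta x_i$$

for some $\delta>0$, because $\ell_i+g_j$ has a positive minimum on the simplex. Lemma 2.1 then gives $x_j\ge\lambda x_i-o(1)$ as $t\to\infty$.

Next we bound the gain from full effort. Let $\omega=a/(2a+2b)$ and $U=[1-\omega,1]$. The set $U$ contains at least $\omega(n-1)$ grid points, and its complement contains at most $n-1$. Summing the last inequality over $s_j\in U$ and $s_i\notin U$ gives

$$x(U)\ge\lambda\omega\,(1-x(U))-o(1).$$

Hence $x(U)\ge\lambda\omega/2$ eventually. Since $u(1,z)\ge a/2$ for $z\in U$, eventually $g_n\ge\gamma:=a\lambda\omega/4$. This constant does not depend on $n$.

Let $K=\lceil2b/\gamma\rceil$. By enlarging $C$, we may assume that $n\ge K$ and that $u(s_j,1)\ge0$ for all $j>n-K$. For these $j$ we have $u(s_j,z)\ge-b(1-z)$, and so $\ell_j\le bh$. Also $g_j\ge g_n-2K/n$, since (1) holds with $\Lambda=2$. Finally, $\bar g\le(1-h)g_n$ by (6). Dropping the last term of (3), we obtain for large $t$

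$$\frac d{dt}\,\frac1K\sum_{j>n-K}\log x_j\ \ge\ \Big(g_n-\frac bK\Big)h-\frac{2K}n\ \ge\ \frac\gamma2h-\frac{2K}n .$$

The sum of logarithms is bounded above. Averaging over time gives $\langle h\rangle\le4K/(\gamma n)$.

For part 2, let $b_n=\frac1{n-1}\sum_{j<n}|u^-(1,s_j)|\le1$. Then $b_n\to b^2/(2a+2b)$, which exceeds $a$ by hypothesis. Since $\bar g\le a$, (3) implies

$$\dot x_j\ge-(a+1-x_n)x_j+\frac{\ell_nx_n^2}{n-1}\qquad(j<n).$$

Multiply by $|u^-(1,s_j)|$ and sum. As $\ell_n=\sum_{j<n}|u^-(1,s_j)|x_j$ lies in $(0,1]$,

$$\frac d{dt}\log\ell_n\ge b_nx_n^2-a-(1-x_n)\ge b_n-a-3(1-x_n).$$

Now $1-x_n\le nh$, so averaging over time gives $\langle h\rangle\ge(b_n-a)/(3n)$. ∎

Hare is the unique best response whenever it is played with probability above $(a+c)/(a+b)$. This threshold can be arbitrarily small, and part 1 still applies. Part 2 shows why the selection must be stated approximately: in those games no interior solution converges to pure stag.

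### 3.2. General games

The preceding proof relies on gains increasing in effort. This fails in the minimum effort game, where every common effort is a strict equilibrium. The next result needs no monotonicity.

**Proposition 3.2.** *Let $u$ be as in Section 2, with $\max u>0$. Fix $\zeta\in(0,1]$, and let*

$$Z=\{s:\ \max_z u(s,z)\le-\zeta\},\qquad y=x(Z).$$

*There is a constant $C=C(u,\zeta)$ such that, for every $n\ge2$ and every interior solution,*

$$\langle y\rangle\le\begin{cases}C\,(\log n)^{-1/(8k+12)}&\text{under equal sharing,}\\[2pt] C\,n^{-1/(k-1)}&\text{under proportional sharing.}\end{cases}$$

Equal sharing is the harder case, because every loss sends probability back to $Z$ however small $y$ is. We must therefore bound the flow $M$ in (4). We do so in terms of how far the gain function is from being affine on short intervals. For $f:[0,1]\to\mathbb R$ and $0<r<1/2$, define

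$$A_rf(s)=\frac1{2r}\int_{s-r}^{s+r}f,\qquad \rho_r(f)=\frac1r\int_r^{1-r}|f-A_rf|\,ds .$$

Along a solution, write $\rho_r(t)=\rho_r\big(g(\cdot,x(t))\big)$. By (1), each $g(\cdot,x)$ is $\Lambda$-Lipschitz.

The first lemma says that a Lipschitz function is nearly affine at most scales. It is a classical square function estimate (see Dorronsoro, 1985, for general results of this kind), and we include the short proof.

**Lemma 3.3.** *If $f$ is $\Lambda$-Lipschitz, then $\int_0^{1/2}\rho_r(f)^2\,dr/r\le C_0\Lambda^2$, where $C_0$ is an absolute constant.*

*Proof.* Extend $f$ continuously to $\mathbb R$ by constants, so that $\|f'\|_2\le\Lambda$. The function $f-A_rf$ is the convolution of $f'$ with a kernel whose Fourier transform has modulus $|\xi|^{-1}\big(1-\frac{\sin r\xi}{r\xi}\big)$. By Plancherel's theorem,

$$\int_0^\infty\|f-A_rf\|_2^2\,\frac{dr}{r^3}=\|f'\|_2^2\int_0^\infty\Big(1-\frac{\sin v}v\Big)^2\frac{dv}{v^3}.$$

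The last integral is finite, and $\rho_r(f)\le\|f-A_rf\|_2/r$. ∎

The second lemma is the main estimate. It bounds $M$ over a time window that begins with some probability on every action.

**Lemma 3.4.** *Assume equal sharing. Let $T\ge1$, $N=\lceil\Lambda T\rceil$, $n\ge4NT$ and $0<r<1/2$. If $x_i(0)\ge\theta/n$ for all $i$, where $\theta>0$, then*

$$\int_0^TM\,dt\le e^2+\frac{C_1T}{\sqrt\theta}\Big(\frac1{rT}+r+r\int_0^T\rho_r(t)\,dt\Big)^{1/2},$$

*where $C_1$ depends only on $\Lambda$.*

*Proof.* For $0\le t\le T$, put

$$G(s,t)=\int_0^t\big(g(s,x)-\bar g\big)\,d\sigma,\qquad D_i(t)=\int_0^t\ell_i\varphi(x_i)\,d\sigma .$$

Each $D_i$ is nondecreasing, $\sum_iD_i(T)\le2T$, and $M=\sum_ix_i\dot D_i$. Variation of constants in (4) gives $x_i=x_i^{\rm old}+x_i^{\rm new}$, where

$$x_i^{\rm old}(t)=x_i(0)\,e^{G(s_i,t)-D_i(t)},$$

$$x_i^{\rm new}(t)=\frac1n\int_0^tM(\sigma)\,e^{G(s_i,t)-G(s_i,\sigma)-D_i(t)+D_i(\sigma)}\,d\sigma .$$

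*Step 1: a consequence of $\sum_ix_i=1$.* Partition $[0,1]$ into $N$ cells of length $1/N$, half-open except for the last. For $\sigma\le t\le T$, the function $G(\cdot,t)-G(\cdot,\sigma)$ varies by at most 1 on each cell. Each cell $I$ contains at least $n/(2N)\ge2T$ grid points. The average of $D_i(t)$ over those points is therefore at most 1, and Jensen's inequality gives

$$\sum_{s_i\in I}e^{-D_i(t)}\ge\frac n{2eN}.$$

Suppose a function $F\ge0$ varies by a factor of at most $e$ on each cell and satisfies $F(s_i)e^{-D_i(t)}\le nx_i(t)$ for all $i$. Summing over $i$ gives $\sum_I\sup_IF\le2e^2N$. Hence

$$\int_0^1F\le2e^2,\qquad\sup F\le2e^2N. \tag{7}$$

*Step 2: new probability.* Take $F(s)=\int_0^tM(\sigma)e^{G(s,t)-G(s,\sigma)}d\sigma$. Then

$$F(s_i)e^{-D_i(t)}\le nx_i^{\rm new}(t)\le F(s_i).$$

By (7), $x_i^{\rm new}\le2e^2N/n$. Therefore

$$\sum_i\int_0^Tx_i^{\rm new}\dot D_i\,dt\le\frac{4e^2NT}n\le e^2. \tag{8}$$

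*Step 3: old probability.* Let $H(s)=\max_{t\le T}e^{G(s,t)}$. For each cell, define

$$H_I=N\int_IH,\qquad W_I(t)=\sum_{s_i\in I}x_i(0)e^{-D_i(t)},\qquad\mu_I(t)=\inf_{s\in I}e^{G(s,t)}.$$

We have $\mu_I\le H_I$ and $\mu_IW_I\le\sum_ix_i^{\rm old}\le1$. Thus $\mu_I\le(H_I/W_I)^{1/2}$, and

$$\sum_{s_i\in I}x_i^{\rm old}\dot D_i\le e\,\mu_I\,(-\dot W_I)\le e\,(H_I/W_I)^{1/2}(-\dot W_I).$$

The integral of the right side is at most $2e(H_IW_I(0))^{1/2}$. Since $\sum_IW_I(0)=1$, the Cauchy–Schwarz inequality gives

$$\sum_i\int_0^Tx_i^{\rm old}\dot D_i\,dt\le2e\Big(N\int_0^1H\Big)^{1/2}. \tag{9}$$

*Step 4: the integral of $H$.* By the assumption on $x(0)$, (7) applies to $F=\theta e^{G(\cdot,t)}$. Hence $\int_0^1e^{G(s,t)}ds\le2e^2/\theta$ for every $t\le T$, and $H\le2e^2N/\theta$ everywhere.

For $s\in[r,1-r]$, let $R(s)=\int_0^T|g-A_rg|(s,x(t))\,dt$, where $A_r$ acts on the effort variable. Then $G(s,t)\le A_rG(s,t)+R(s)$. By Jensen's inequality,

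$$e^{G(s,t)}\le\frac{e^{R(s)}}{2r}\int_0^1e^{G(s',t)}ds'\le\frac{e^{2+R(s)}}{\theta r}.$$

So $H(s)\le e^3/(\theta r)$ wherever $R(s)\le1$. By Markov's inequality, the rest of $[0,1]$ has measure at most $2r+r\int_0^T\rho_r$. Consequently,

$$\int_0^1H\le\frac{e^3}{\theta r}+\frac{2e^2N}\theta\Big(2r+r\int_0^T\rho_r\,dt\Big).$$

Substitute this in (9), use $N\le2\Lambda T$, and add (8). ∎

*Proof of Proposition 3.2.* All constants below depend only on $u$ and $\zeta$. We may assume that $n$ is large and that $Z$ contains a grid point.

*Step 1: no action is very rare while $Z$ is common.* Let $w=n\min_ix_i$ and $\lambda=\zeta/4$. At almost every time, (4) gives, for a minimizing $i$,

$$\frac{\dot w}w\ge-\bar g-\frac{2w}n+M\frac{q_i}{x_i}.$$

On $Z$, gains are zero and losses are at least $\zeta$. Since $\sum_{s_j\in Z}x_j^2\ge y^2/n$,

$$\frac{\dot y}y\le-\bar g-\frac{\zeta y}n+\frac My\sum_{s_j\in Z}q_j. \tag{10}$$

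If $w\le y$, then $q_i/x_i\ge\sum_{s_j\in Z}q_j/y$ under either sharing rule. Hence $\frac d{dt}\log(w/y)\ge\zeta y/(2n)$ at almost every time at which $w\le\lambda y$. If $y\to0$, there is nothing to prove. Otherwise, by Lemma 2.1, we may shift the origin of time so that

$$w\ge\lambda y\quad\text{for all }t\ge0. \tag{11}$$

Since $\max u>0$, there is a product of intervals $B\times B_1\times\dots\times B_{k-1}$ on which $u\ge\delta>0$. For some $\beta\in(0,1)$ and all large $n$, each of these intervals contains at least $\beta n$ grid points. By (11), each has probability at least $\beta\lambda y$. With $\gamma=\delta(\beta\lambda)^k$, it follows that

$$g_i\ge\gamma y^{k-1}\quad(s_i\in B),\qquad\bar g\ge\gamma y^k. \tag{12}$$

*Step 2: proportional sharing.* Let $m=n\min_{s_i\in B}x_i\le1/\beta$. By (4), (10) and (12), we have $\frac d{dt}\log(y/m)\le-\gamma y^{k-1}+2m/n$ almost everywhere. Hence

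$$\frac d{dt}\,\frac ym\le-\beta\gamma y^k+\frac{2y}n .$$

As $y/m>0$, averaging over time and applying Jensen's inequality gives $\beta\gamma\langle y\rangle^k\le2\langle y\rangle/n$. This is the required bound.

*Step 3: equal sharing.* By (10) and (12),

$$\dot y\le-\gamma y^{k+1}+M. \tag{13}$$

Put $L=(\log n)^{1/4}$ and fix a horizon $t_1\ge n$. The interval $[n^{-1/4},n^{-1/8}]$ has measure $\frac18\log n$ with respect to $dr/r$. By Lemma 3.3 and Fubini's theorem, it contains an $r$ with $\int_0^{2t_1}\rho_r^2\,dt\le Ct_1/\log n$. By the Cauchy–Schwarz inequality,

$$\int_0^{2t_1}\rho_r\,dt\le\frac{Ct_1}{L^2}. \tag{14}$$

Set $T=L/r$. For large $n$ we have $r\le1/L$, $L\le T\le t_1$ and $n\ge4\lceil\Lambda T\rceil T$.

Fix $\eta\in(0,1]$. Let $\sigma_1$ be the first time in $[0,t_1]$ at which $y\ge\eta$, and let $\sigma_{j+1}$ be the first such time in $[\sigma_j+T,t_1]$, for as long as these times exist. This produces $J\ge0$ disjoint windows $V_j=[\sigma_j,\sigma_j+T)$ in $[0,2t_1]$, so $JT\le2t_1$. At all other times in $[0,t_1]$, we have $y<\eta$.

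By (11), Lemma 3.4 applies to each window with $\theta=\lambda\eta$. Together with (13), it gives

$$\gamma\int_{V_j}y^{k+1}\le1+\int_{V_j}M\le\frac{CT}{\sqrt\eta}\Big(\frac1L+r\int_{V_j}\rho_r\Big)^{1/2}.$$

Sum over $j$, and use the Cauchy–Schwarz inequality, $rT=L$ and (14):

$$\sum_j\int_{V_j}y^{k+1}\le\frac C{\sqrt\eta}\,(JT)^{1/2}\Big(\frac{JT}L+L\int_0^{2t_1}\rho_r\Big)^{1/2}\le\frac{Ct_1}{\sqrt{\eta L}}.$$

Thus, for every $t_1\ge n$,

$$\frac1{t_1}\int_0^{t_1}y^{k+1}\,dt\le\eta^{k+1}+\frac C{\sqrt{\eta L}}.$$

Choose $\eta=L^{-1/(2k+3)}$, so that the right side is $(1+C)\eta^{k+1}$. Jensen's inequality gives $\langle y\rangle\le CL^{-1/(2k+3)}=C(\log n)^{-1/(8k+12)}$. ∎

The logarithmic rate comes only from Lemma 3.3. Suppose the derivative of $u^+(\cdot,z)$ has bounded variation, uniformly in $z$. Then $\rho_r\le Cr$, so (14) holds with $r=n^{-1/4}$ and $L=n^{1/8}$. The same proof gives $\langle y\rangle\le Cn^{-1/(16k+24)}$.

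### 3.3. The selected effort

We now vary the aspiration level. Let $v$ be a material payoff function with values in $[0,1]$ that satisfies the assumptions of Section 2. At aspiration level $\alpha$, agents are reinforced by $u=v-\alpha$. Let $v^*(s)=\max_zv(s,z)$.

**Corollary 3.5.** *Suppose $v^*$ has a unique maximizer $s^*$, and let $0<\varepsilon<1/2$. There is $\alpha_0<\max v$ with the following property. For each $\alpha\in(\alpha_0,\max v)$ and all sufficiently large $n$, every interior solution under either sharing rule satisfies*

$$\big\langle x(\{s:|s-s^*|\ge\varepsilon\})\big\rangle\le\varepsilon .$$

*If also $v(s^*,\dots,s^*)=\max v$, then $\alpha_0$ and the threshold for $n$ can be chosen so that the population's mean material payoff $\bar v$ satisfies $\langle\max v-\bar v\rangle\le\varepsilon$.*

*Proof.* Take $\alpha_0=\max\{v^*(s):|s-s^*|\ge\varepsilon\}$, and apply Proposition 3.2 with $\zeta=\alpha-\alpha_0$.

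For the second claim, choose $\varepsilon'\le\varepsilon/(2k)$ such that $v\ge\max v-\varepsilon/2$ whenever all $k$ efforts are within $\varepsilon'$ of $s^*$. Then

$$\max v-\bar v\le\varepsilon/2+k\,x(\{s:|s-s^*|\ge\varepsilon'\}).$$

Now apply the first claim with $\varepsilon'$. ∎

For example, consider the minimum effort game, with

$$u(s,z)=\min\{s,z_1,\dots,z_{k-1}\}-\kappa s-\alpha,\qquad0<\kappa<1,\quad0<\alpha<1-\kappa .$$

Here $\max_zu(s,z)=(1-\kappa)s-\alpha$. By Proposition 3.2, efforts that fall below $\alpha/(1-\kappa)$ by any fixed margin lose their long run weight as $n\to\infty$. The rate is polynomial, by the remark after the proof. As $\alpha$ approaches $1-\kappa$, only efforts near 1 remain, for every $k$ and $\kappa$.

The selected effort need not be an equilibrium. In the Cournot duopoly $v(s,z)=s\max\{1-s-z,0\}$, it is the monopoly output $1/2$, which yields no profit when both firms choose it. The mechanism favors the action with the best possible outcome, and it produces efficiency when all players can attain that outcome together.

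## 4. Conclusion

The condition on risk in Lahkar (2017) depends on effort being indivisible. On a fine grid, GR learning approximately selects the efficient equilibrium of the stag hunt (5) whenever the aspiration level separates the two pure equilibrium payoffs. Negative reinforcement remains essential, since it keeps all actions in use while the population is failing, as (11) shows. If all payoffs were positive, (3) would be the replicator dynamic, and hare would be asymptotically stable on every grid.

The closest deterministic selection results are those of Sandholm (2001) and Oyama et al. (2015) for sampling best response dynamics. They rest on $p$-dominance with $p\le1/2$, or on its iterated form. The stochastic models of Kandori et al. (1993) and Young (1993) also select the risk dominant equilibrium of the stag hunt. In the minimum effort game, logit equilibrium with vanishing noise selects the lowest effort when $\kappa>1/k$ (Anderson et al., 2001). Our results need no restriction on risk, cost or group size, although the required grid depends on them.

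Efficient selection is known under other mechanisms. Karandikar et al. (1998) and Chasparis et al. (2013) use a fixed group of players, evolving aspirations and rare trembles. Robson and Vega-Redondo (1996) use the randomness of matching in a finite population, and Skyrms and Pemantle (2000) let agents learn whom to meet. Here the dynamic is deterministic, matching is anonymous, and the aspiration level is fixed. Lauer and Riedmiller (2000) and Matignon et al. (2007) promote coordination with learners designed to ignore or discount bad outcomes. Under GR learning, a similar optimism arises from the number of actions alone.

That redundant actions can affect boundedly rational play is also known: see Osborne and Rubinstein (1998) on duplicated actions and Kim and Wong (2010) on dominated ones. Golman and Page (2010) compare basins of attraction in stag hunts with several cooperative actions. Among our tools, averaging logarithmic growth rates is standard for the replicator dynamic (Hofbauer and Sigmund, 1998). Separating initial from redistributed probability is familiar from Kingman's (1978) model of selection and mutation.

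Our conclusions concern time averages of the mean dynamic, and we give no bound on how long those averages take to emerge. We do not claim that the rates in Proposition 3.2 are sharp. The proof of Lemma 3.4 uses the fact that effort is one-dimensional, and we leave open whether the equal sharing result extends to several dimensions.
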